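# On certifying minima of symmetric set functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nagamochi and Ibaraki computed minimum cuts without flows. Queyranne carried their algorithm over to symmetric submodular functions, and Rizzi to all monotone and consistent maps, where it takes $O(n^3)$ oracle calls. We ask what replaces the max-flow min-cut theorem in this generality.

For cuts separating two prescribed elements, nothing does: finding a minimum one, or just certifying it, can require $\Omega(1.57^n)$ calls. For the global minimum there is a different duality: one binary tree satisfying fewer than $2n^2$ inequalities proves optimality. Such a tree need not exist for every map. It does exist when the consistency axiom holds as an equivalence, and hence in the submodular case.

We derive a min-max formula for symmetric submodular functions, and an $O(n\log n)$-bit certificate for the edge connectivity of a weighted graph which can be checked in near-linear time. The cubic bound for *finding* a minimum bipartition is not improved.

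**Key words:** minimum cut, consistent maps, min-max theorem, certificate, oracle complexity.

## Main Section

We work in the setting of Rizzi [17]. The ground set $V$ has $n\ge2$ elements. A *map* $d$ assigns a real number $d(S,T)=d(T,S)$ to each pair of disjoint subsets of $V$, and is accessed through an oracle. It is *monotone* if enlarging $T$ never decreases $d(S,T)$. It is *consistent* if, for all disjoint $A,B,W$,

$$d(A,W)\ge d(B,W)\quad\Longrightarrow\quad d(A,W\cup B)\ge d(B,W\cup A).$$

We call $d$ *strictly consistent* if the converse implication also holds. The model example is the *cut map* of a graph with nonnegative weights, which gives the total weight of the edges between $S$ and $T$. It is strictly consistent because it satisfies

$$d(A,W\cup B)-d(B,W\cup A)=d(A,W)-d(B,W). \tag{1}$$

A subset $S$ of $U\subseteq V$ is *nontrivial* in $U$ if $\emptyset\ne S\ne U$, and we write $\delta_U(S)=d(S,U\setminus S)$. A nontrivial minimizer of $\delta_U$ gives a *minimum bipartition* of $U$. An *st-set* contains exactly one of the elements $s,t$. The pair $(s,t)$ is *good* if $\{t\}$ minimizes $\delta_V$ among the $st$-sets.

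Good pairs go back to Mader [12]. For any monotone and consistent map, a max-back order produces one with $O(n^2)$ calls, and $n$ such orders give a minimum bipartition [17]. The order chooses the pair, however, and the only evidence of optimality it leaves is the whole computation. Say that a collection of pairs *certifies* a statement about $d$ if the statement is true of every monotone and consistent map which agrees with $d$ on those pairs. Our subject is the following question:

> *How many values of a monotone and consistent map are needed to certify a minimum bipartition, and how many to certify a minimum st-set?*

A *hierarchy* is obtained by dividing $V$ into two nonempty parts, then dividing each part again, until only singletons remain. The $2n-1$ sets that appear are its *clusters*. The division of a cluster $U$ into $A$ and $B$ is the *split* of $U$. The hierarchy is *firm* if, for every split and for both ways of naming its parts $A$ and $B$,

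$$d(D,A\setminus D)\ \ge\ d(B,A\setminus D)\qquad\text{for every cluster } D\subsetneq A. \tag{2}$$

In words, what remains of $A$ after removing $D$ is tied to $D$ at least as strongly as to $B$. There are $n-1$ splits, so firmness amounts to fewer than $2n^2$ inequalities.

**Theorem 1** *Let $d$ be monotone and consistent.*

*(a) In a firm hierarchy, every split is a minimum bipartition of the cluster it divides. Moreover, every nontrivial $S\subseteq V$ contains a cluster $D$ with $\delta_V(D)\le\delta_V(S)$.*

*(b) If $d$ is strictly consistent, then every hierarchy whose splits are minimum bipartitions is firm. In particular, a firm hierarchy exists.*

For prescribed $s$ and $t$ the answer is very different. Put $\varphi=(1+\sqrt5)/2$ and, for $n=2m+2\ge4$,

$$N=\binom{2m}{m}\varphi^{-m}.$$

Since $\binom{2m}{m}\ge 4^m/(2m+1)$ and $2/\sqrt\varphi>1.572$, we have $N=\Omega(1.57^n)$.

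**Theorem 2** *Let $n=2m+2\ge 4$ and fix $s,t\in V$.*

*(a) Suppose that a randomized algorithm, on every monotone and consistent map, finds a minimum $st$-set with probability at least $2/3$. Then it makes at least $N/3-1$ oracle calls in the worst case. The same holds for deciding whether $(s,t)$ is good.*

*(b) There is a monotone and consistent map for which $(s,t)$ is good, but no collection of fewer than $N$ pairs certifies this.*

*The maps used are integer valued and differ by at most $1$ from the cut map of one fixed weighted graph.*

Thus a good pair can be found with $O(n^2)$ calls, although it may take exponentially many to recognize one.

Each theorem rests on one lemma. For the first, call a nontrivial $E\subseteq U$ *cohesive in $U$* if

$$d(P,E\setminus P)>d(U\setminus E,\,E\setminus P)\qquad\text{whenever } \emptyset\ne P\subsetneq E.$$

We use two properties of these sets.

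(i) *Every nontrivial $S\subseteq U$ contains a set $E$, cohesive in $U$, with $\delta_U(E)\le\delta_U(S)$.* Indeed, if $S$ is not cohesive, then $d(U\setminus S,S\setminus P)\ge d(P,S\setminus P)$ for some nonempty $P\subsetneq S$. Consistency gives $\delta_U(S)\ge\delta_U(P)$, and we repeat with $P$.

(ii) *If $E$ is cohesive in $U$ and $E\subsetneq A\subseteq U$, then $E$ is cohesive in $A$.* This follows from monotonicity.

**Lemma 1** *In a firm hierarchy, every set which is cohesive in a cluster is itself a cluster.*

*Proof of Theorem 1:* Let $U$ be a cluster with split $A,B$, and let $S$ be nontrivial in $U$. By (i) and Lemma 1, $S$ contains a cluster $D$ with $\delta_U(D)\le\delta_U(S)$. We may assume $D\subseteq A$. If $D\neq A$, then (2) and consistency, with $W=A\setminus D$, give $\delta_U(D)\ge d(A,B)$. If $D=A$, the same inequality is trivial. This proves (a).

If the split is minimum, then $\delta_U(D)\ge d(A,B)$ for every cluster $D\subsetneq A$. The converse of consistency turns this into (2), which proves (b). $\square$

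*Proof of Lemma 1:* We use induction on the size of the cluster $U$. Let $A,B$ be its split. We first extend (2) from clusters to all sets:

$$d(P,A\setminus P)\ge d(B,A\setminus P)\qquad\text{whenever }\emptyset\ne P\subsetneq A. \tag{3}$$

By (i), $P$ contains a set $D$, cohesive in $A$, with $\delta_A(D)\le\delta_A(P)$. By induction $D$ is a cluster. Hence (2) and monotonicity give

$$d(P,A\setminus P)\ge d(D,A\setminus D)\ge d(B,A\setminus D)\ge d(B,A\setminus P).$$

So (3) holds, and it holds also with $A$ and $B$ exchanged.

Now let $E$ be cohesive in $U$, and suppose that $E$ meets both $A$ and $B$. Since $E\ne U$, we may assume that $P=A\setminus E$ is nonempty. Put $W=A\cap E$. By (3) and monotonicity,

$$d(U\setminus E,W)\ge d(P,W)\ge d(B,W)\ge d(E\cap B,W).$$

As $W=E\setminus(E\cap B)$, this contradicts the cohesion of $E$. Therefore $E$ lies in one part, say $A$. Either $E=A$, or $E$ is cohesive in $A$ by (ii) and induction applies. $\square$

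For Theorem 2, write $V=M\cup\{s,t\}$ with $M=\{u_1,\dots,u_{2m}\}$, and call $s$ and $t$ the *terminals*. Put $w(u_i)=2^i$, so that distinct subsets of $M$ have distinct total weights. Join each $u\in M$ to both terminals by edges of weight $w(u)$, and join $s$ to $t$ by an edge of weight $K=2^{2m+1}>w(M)$. Let $e$ be the cut map of this graph. Its values are even, and all $st$-sets have the same value $K+w(M)$.

A *ballot* is a pair $\{C\cup\{r\},W\}$ in which $r$ is a terminal, $C$ and $W$ are disjoint subsets of $M$, and $W\ne\emptyset$. Define

$$b_0(r,C,W)=\begin{cases}1&\text{if } |C|+|W|/2>m,\\ 0&\text{otherwise.}\end{cases}$$

For each $X\subseteq M$ with $|X|=m$, put $X_s=X$ and $X_t=M\setminus X$, and define

$$b_X(r,C,W)=\begin{cases}1&\text{if } W\subseteq X_r\subseteq W\cup C,\\ 0&\text{if } C\subseteq X_r\subseteq M\setminus W,\\ b_0(r,C,W)&\text{otherwise.}\end{cases}$$

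The first two cases exclude each other because $W\neq\emptyset$.

The map $d_0$ equals $e+b_0$ on ballots and $e$ elsewhere. The map $d_X$ equals $e+b_X$ on ballots, $e-1$ on the *hidden pair* $\{X_s\cup\{s\},X_t\cup\{t\}\}$, and $e$ elsewhere.

**Lemma 2** *The maps $d_0$ and $d_X$ are monotone and consistent.*

*Proof of Theorem 2:* The pair $(s,t)$ is good for $d_0$. It is not good for $d_X$, whose only minimum $st$-sets are the two sides of the hidden pair.

We claim that, on any fixed pair, $d_X$ differs from $d_0$ for at most $\varphi^m$ sets $X$. A pair which is not a ballot is hidden for at most one $X$. For a ballot there are two cases.

- If $b_0=0$, a difference requires $W\subseteq X_r\subseteq W\cup C$. The number of such $X$ is $\binom ji$, with $j=|C|$ and $i=|C|+|W|-m$. Here $i+j=2|C|+|W|-m\le m$.
- If $b_0=1$, a difference requires $C\subseteq X_r\subseteq M\setminus W$. The number of such $X$ is $\binom ji$, with $j=2m-|W|-|C|$ and $i=m-|C|$. Here $i+j=3m-|W|-2|C|<m$.

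For $0\le i\le j$ we have $1=(\varphi^{-1}+\varphi^{-2})^j\ge\binom ji\varphi^{-(i+j)}$, and the claim follows.

Consequently, on any $q$ pairs, all but a fraction at most $q/N$ of the maps $d_X$ agree with $d_0$. This gives (b).

For (a), consider an algorithm making at most $q$ calls, and fix its random choices. It behaves on $d_X$ as it does on $d_0$, except for a fraction at most $q/N$ of the sets $X$. The set it returns on $d_0$ is a minimum $st$-set for at most one $d_X$. Averaging over the random choices gives $2/3\le q/N+1/N$. For the decision problem the acceptance probabilities on $d_0$ and on each $d_X$ differ by at least $1/3$, so $1/3\le q/N$. $\square$

*Proof of Lemma 2:* Let $d$ be one of the maps, and let $b$ be the corresponding $b_0$ or $b_X$. Call $d-e$ the *correction*. It lies in $\{-1,0,1\}$. Note that $b(r,C,W)$ is nondecreasing in $C$. For $b_0$ this is clear, and $b_X$ arises from $b_0$ either by setting the value $1$ on a family of sets $C$ closed upwards, or by setting the value $0$ on a family closed downwards.

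*Monotonicity.* Add one element to one side of a pair. If $e$ increases, it increases by at least $2$, and $d$ does not decrease. Suppose that $e$ is unchanged. Then the new pair is not hidden, since each element has an edge across the hidden pair. So $d$ can decrease only if the old pair is a ballot $\{C\cup\{r\},W\}$. The only addition to a ballot which leaves $e$ unchanged is that of an element of $M$ to $C$, and this does not decrease $b$.

*Consistency.* Assume $d(A,W)\ge d(B,W)$. The map $d$ is nonnegative and vanishes when a side is empty, so the conclusion is immediate if one of $A,B,W$ is empty. Assume that none is.

Neither $\{A,W\}$ nor $\{B,W\}$ is hidden, so their corrections lie in $\{0,1\}$. Hence the even number $\Delta=e(A,W)-e(B,W)$ is nonnegative. If $\Delta\ge2$, the conclusion follows from (1) applied to $e$. Let $\Delta=0$.

Then $W$ contains no terminal. For suppose it does. If $A$ and $B$ contain no terminal, then $\Delta$ is a nonzero multiple of $w(A)-w(B)\ne0$. If one of them contains the other terminal, then one of $e(A,W),e(B,W)$ is at least $K$ and the other is at most $w(M)$. Both cases contradict $\Delta=0$.

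So $W\subseteq M$, and $\Delta=0$ means that $A$ and $B$ contain equally many terminals. If they contain none, both sides of the conclusion are $0$. Otherwise $B$ contains one terminal $r$, and $A$ contains the other, $r'$. The pairs $\{A,W\cup B\}$ and $\{B,W\cup A\}$ are not ballots, and by (1) they have the same value under $e$. The conclusion can therefore fail only if $d=d_X$ and the first of them is hidden. In that case

$$A=X_{r'}\cup\{r'\},\qquad W\subseteq X_r,\qquad B=(X_r\setminus W)\cup\{r\}.$$

But $b_X(r',X_{r'},W)=0$ and $b_X(r,X_r\setminus W,W)=1$. Hence $d(A,W)<d(B,W)$, against the assumption. $\square$

## Some Applications

Two remarks on the scope of the theorems come first.

Theorem 1(b) fails for general monotone and consistent maps. On $V=\{1,2,3,4\}$ let $d$ vanish when a side is empty, and otherwise define it by the union of the two sides:

- it is $0$ on unions of size two, except that $d(\{3\},\{4\})=1$;
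- it is $2,3,4,5$ on the unions $\{1,2,3\},\{1,3,4\},\{1,2,4\},\{2,3,4\}$ respectively, except that $d(\{2\},\{3,4\})=2$;
- it is $6$ on the union $V$.

This map is monotone. Consistency could fail only with $A=\{2\}$ and $B\cup W=\{3,4\}$, both $B$ and $W$ nonempty, and there its hypothesis is false. A split of $V$ into two pairs violates (2) at every singleton. Splitting off $1$, $2$, $3$ or $4$ violates (2) at $D=\{2\},\{3\},\{1\}$ or $\{2\}$ respectively. So no hierarchy is firm.

Theorem 1 shortens the certificate, but not the search. For a strictly consistent map, $n-1$ runs of Rizzi's algorithm build a firm hierarchy with $O(n^4)$ calls. We leave open whether a minimum bipartition of every monotone and consistent map can be found with $o(n^3)$ calls. Brinkmeier's refinement [2] also has a cubic worst case.

### Application 1 (symmetric submodular functions [16])

Let $f$ be symmetric and submodular on $2^V$, normalized so that $f(\emptyset)=0$. Put

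$$d(S,T)=\tfrac12\bigl(f(S)+f(T)-f(S\cup T)\bigr).$$

Then $\delta_V=f$. The map $d$ is monotone by submodularity and satisfies (1), so Theorem 1 applies in full.

Identity (1) gives more: *every* hierarchy, firm or not, yields a lower bound on the minimum of $f$. For a cluster $U$ with $|U|\ge2$, let $\mu(U)$ be the least value of $\delta_U(D)$ over the clusters $D\subsetneq U$.

**Theorem 3** *For every symmetric submodular $f$ with $f(\emptyset)=0$,*

$$\min_{\emptyset\ne S\subsetneq V}f(S)\;=\;\max\Bigl(\mu(V)+\sum_{U}\mu(U)\Bigr)-\frac12\sum_{v\in V}f(\{v\}),$$

*where the maximum is over all hierarchies, and $U$ ranges over the clusters with at least two elements, $V$ included.*

*Proof:* For a cluster $U$ with split $A,B$ put $c(U)=d(A,B)$, so that $c(U)\ge\mu(U)$. Define $\varepsilon$ to be $0$ on singletons and

$$\varepsilon(U)=\varepsilon(A)+\varepsilon(B)+c(U)-\mu(U).$$

The sum of all the $c(U)$ telescopes to $\frac12\sum_v f(\{v\})$. Hence a hierarchy contributes the value $\mu(V)-\varepsilon(V)$ to the right-hand side. If all its splits are minimum, then $\varepsilon(V)=0$ and $\mu(V)$ is the minimum of $f$.

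It remains to show that no hierarchy contributes more. We prove by induction that every nontrivial $S\subseteq U$ contains a cluster $D$ with $\delta_U(D)\le\delta_U(S)+\varepsilon(U)$.

For nonempty $P\subseteq A$, identity (1) gives

$$\delta_U(P)-c(U)=\delta_A(P)-d(B,A\setminus P). \tag{4}$$

By (4) and monotonicity, $\delta_U(D)-\delta_U(P)\le\delta_A(D)-\delta_A(P)$ whenever $\emptyset\neq D\subseteq P$. Using induction, or taking $D=A$ when $P=A$, we obtain:

$$\text{every nonempty }P\subseteq A\text{ contains a cluster }D\text{ with }\delta_U(D)\le\delta_U(P)+\varepsilon(A). \tag{5}$$

The same holds for $B$. This settles the case in which $S$ lies in one part.

Otherwise we may assume that $P=A\setminus S$ is nonempty. Put $W=A\cap S$. Applying in turn (1), monotonicity, (4) and (5), we get

$$\begin{aligned}\delta_U(S\cap B)-\delta_U(S)&=d(S\cap B,W)-d(U\setminus S,W)\\&\le d(B,W)-d(P,W)\\&=c(U)-\delta_U(P)\\&\le c(U)-\mu(U)+\varepsilon(A).\end{aligned}$$

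Now apply (5) to the subset $S\cap B$ of $B$. $\square$

The classical dual for submodular minimization is Edmonds' [3]. It certifies a minimum $st$-set by a convex combination of greedy vectors. The dual in Theorem 3 handles all pairs at once and involves no multipliers.

Several ingredients of our proofs are older. Cohesive sets are a version, adapted to ties, of the extreme sets of Watanabe and Nakamura [19]. Nagamochi [14] computes extreme sets by minimum degree orderings. The crossing argument in Lemma 1 is essentially the one by which Goemans and Soto [6, Lemma 9 of the arXiv version] show that minimal minimizers are disjoint. Iwata and Konno [10] unify the known ordering rules, and Fox and Woodruff [4] implement one of them with comparisons alone. These ordering algorithms all make $O(n^3)$ calls. We know of no earlier statement of Theorem 1 or Theorem 3, even for graphs.

### Application 2 (edge connectivity and edge strengths [13])

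Let $G=(V,E)$ have nonnegative edge weights $w$ and edge connectivity $\lambda$. Theorem 3 reads

$$\lambda+w(E)=\max\Bigl(\mu(V)+\sum_U\mu(U)\Bigr).$$

A hierarchy is a binary tree with $n$ labelled leaves, so it takes $O(n\log n)$ bits whatever the weights are. By (1), it is firm exactly when $\delta_U(D)\ge c(U)$ for all clusters $D\subsetneq U$. We show that this can be tested with $O((|E|+n)\log^2n)$ additions, subtractions and comparisons.

Give $V$ depth $0$. For an edge $a$, let $\ell(a)$ be the depth of the smallest cluster containing both its ends. Least common ancestor queries give all the $\ell(a)$ and all the $c(U)$. Put

$$R_D(j)=\sum_{v\in D}\ \sum_{a\ni v,\ \ell(a)\ge j}w(a).$$

If $D$ has depth $h$ and $U_j$ is its ancestor at depth $j<h$, then $\delta_{U_j}(D)=R_D(j)-R_D(h)$.

Keep an array $Z[0,\dots,n]$, initially zero, in a balanced tree supporting range addition and range minimum in $O(\log n)$ operations. To *load* a vertex, add $w(a)$ to $Z[0],\dots,Z[\ell(a)]$ for each incident edge $a$. To *unload* it, undo this. We call CHECK$(V,0)$.

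**Algorithm 1** CHECK$(D,h)$

1. If $D$ is a singleton, load its vertex and go to step 5.
2. Let $A,B$ be the split of $D$, with $|A|\le|B|$. Subtract $c(D)$ from $Z[h]$.
3. Call CHECK$(A,h+1)$ and unload the vertices of $A$.
4. Call CHECK$(B,h+1)$, load the vertices of $A$, and add $c(D)$ back to $Z[h]$.
5. Reject if $h>0$ and $\min_{j<h}Z[j]<Z[h]$.

Each call begins with no vertex loaded and reaches step 5 with exactly the vertices of $D$ loaded. At that point $Z[j]=R_D(j)-c(U_j)$ for $j<h$, and $Z[h]=R_D(h)$. So step 5 tests the required inequalities. A vertex lies in the smaller part of at most $\log_2n$ splits, which gives the stated bound.

The test verifies all $n-1$ nested minimum cuts together. It therefore also verifies the *strength* of every edge, that is, the largest connectivity of an induced subgraph containing the edge. Indeed, the strength is the largest $c(U)$ over the clusters containing both ends: $G[U]$ has connectivity $c(U)$, and any subgraph is cut by the split of the smallest cluster containing it.

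Recursive minimum cuts were studied by Matula [13]. Nalam and Saranurak [15] give the time for computing exact strengths in this way as $\tilde O(|E|\,n)$. Earlier certificates for $\lambda$ consist of a flow for each contraction [1] or of a packing of arborescences [5]. Lee [11] studies certification with cut queries. The number $\lambda$ alone can be recomputed deterministically in near-linear time [8]. The gain here is a certificate of $O(n)$ words with an elementary checker, which covers all the strengths as well.

### Application 3 (prescribed pairs [16])

For symmetric submodular functions, Queyranne [16] showed that finding a minimum $st$-set is as hard as general submodular minimization. That problem is polynomial by convexity [7], and one may hope to reach it by a variant of the max-back order which ends in a prescribed pair.

Theorem 2 rules out every polynomial procedure whose correctness rests only on monotonicity and consistency. It also rules out such a procedure for computing a Gomory–Hu tree. Approximation is no easier: both axioms survive composition with a strictly increasing function, so the gap between the hidden pair and the other $st$-sets can be made arbitrarily large. Our hard maps are not strictly consistent, and Theorem 2 makes no claim about that subclass.

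Rizzi showed by examples that his class goes beyond submodular functions. Theorem 2 shows that the difference is exponential in terms of oracle calls. Hiding a random balanced set behind a cardinality threshold is a standard device, used for instance by Svitkina and Fleischer [18]. Ishii and Makino [9] prove an exponential bound for posimodular functions, where the unconstrained problem is already hard. In our construction the unconstrained problem stays cubic.

### Application 4 (constrained bipartitions [6])

Goemans and Soto [6] minimize $\delta_V$, for any monotone and consistent map, over the nonempty members of a family closed under taking subsets and not containing $V$. They use $O(n^3)$ calls for each family.

When a firm hierarchy is available, it solves and certifies all these problems at once. By Theorem 1(a), every feasible set contains a cluster of no greater value, and that cluster is feasible. It is therefore enough to scan the $2n-2$ proper clusters.

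Theorem 2 shows how little the closure assumption can be relaxed. The sets avoiding $t$ form a family closed under subsets. Requiring in addition that they contain the single element $s$ raises the cost from cubic to exponential.
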